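# Optimal Orthant Nets and the Complexity of Inner Maximization for Multivariate Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inner problem of Orthant Dominance Policy Optimization [Kaya et al., 2026]: given two return distributions on $[0,1]^d$, find an orthant whose $k$th-order dominance violation is within additive error $\epsilon$ of the worst. For every fixed $k\ge2$ and small $\epsilon$, we prove that the smallest data-independent net of orthants that does this has $\binom{d+\Theta(s)}{d}$ points, uniformly in $d$. Here $s=1/\epsilon$ for $k=2$, and $s=1/\sqrt\epsilon$ for $k\ge3$. We then give a deterministic algorithm that solves the problem for two batches of $N$ returns in $Nd\cdot2^{O(1/\sqrt\epsilon)}$ arithmetic operations, for any number of objectives. Under the Satisfiability Hypothesis of Stearns and Hunt, the power $1/2$ of $1/\epsilon$ in this bound cannot be lowered for any fixed $k\ge2$. The bounds on nets and the algorithm are unconditional.

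## 1 INTRODUCTION

In multi-objective reinforcement learning, a policy produces a random vector of returns. Stochastic dominance (SD) compares two such vectors without fixing a utility function. The price is a continuum of inequalities, one for each lower orthant, and a method that optimizes dominance has to locate the inequality that fails most.

Kaya et al. [2026] build two algorithms around this search. ORDO solves it by local ascent, and its analysis assumes that the result is close to a global maximizer. Soft-ORDO replaces the continuum by a regular grid. Their Lipschitz bound guarantees value error $\epsilon$ with $(1+2d(k-1)/\epsilon)^d$ grid points. They list a better inner routine among their open directions. This leaves two questions: how small can the grid be, and how fast can any method be?

**Overview.** Let $P$ and $Q$ be the return laws of a candidate and an incumbent on $M=[0,1]^d$. The quantity to be approximated is

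$$\phi:=\max_{m\in M}\mathcal L(m),\qquad \mathcal L(m):=\int\prod_{i=1}^d(m_i-x_i)_+^{k-1}\,(P-Q)(\mathrm dx).\tag{1}$$

This is the objective of Kaya et al. on the scale set by their Assumption B.1. Errors are additive on that scale, as in their work. When $d$ is large, the gaps of a particular instance can all be far below $\epsilon$, so our guarantees should not be read as relative ones.

**Theory and algorithms.** After a factor $\prod_i m_i^{k-1}$ is removed from $\mathcal L$, the derivatives of the remaining function in logarithmic coordinates are bounded by probabilities of disjoint events. They therefore sum to a constant that is independent of $d$, which yields small nets. The interaction between coordinates is also small. Once the objectives are ranked, the $i$th coordinate only needs to be guessed to a precision of about $i\epsilon$ before the problem becomes nearly separable. These guesses correspond to partitions of integers of size $O(1/\epsilon)$, and there are $2^{O(1/\sqrt\epsilon)}$ of them.

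**Contributions.** For each fixed integer $k\ge2$:

- We determine the optimal size of a data-independent net, up to the constant multiplying $s$ in $\binom{d+\Theta(s)}{d}$ (Theorem 4.1). For fixed $\epsilon$ it is polynomial in $d$. For fixed $d$, the order $\epsilon^{-d}$ of the Soft-ORDO grid is optimal when $k=2$ and improves to $\epsilon^{-d/2}$ when $k\ge3$.
- We solve the empirical inner problem globally to additive error $\epsilon$ in $Nd\cdot2^{O(1/\sqrt\epsilon)}$ operations (Theorem 5.1). For $k=2$ and $d\ge1/\epsilon$, a data-independent net needs $2^{\Omega(1/\epsilon)}$ points.
- Under the Satisfiability Hypothesis, we rule out deterministic time $2^{O(\epsilon^{-1/2+\gamma})}$ times a polynomial, for every $\gamma>0$ (Theorem 6.2).

## 2 RELATED WORK

With one objective, the inner problem is well understood. Dai et al. [2023] and Cen et al. [2026] give solvers for low orders. Sadhanala et al. [2019] compute or approximate the related higher-order Kolmogorov–Smirnov statistic in nearly linear time. Lakshmanan et al. [2025] reduce higher-order dominance to finitely many test points that depend on the distributions.

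Multivariate orders defined by integrated distribution functions were studied by O'Brien and Scarsini [1991]. Light [2026] obtains tractable comparisons by relaxing the order. The closest algorithmic work concerns $k=1$. There, Jacobs et al. [2025] approximate the largest orthant gap in time $O(dN\log N+(d/\epsilon)^d)$, and lower the power of $1/\epsilon$ in the last term to $d/2$, up to logarithms, for fixed $d$. For $k\ge2$ and growing $d$, we know of no earlier global guarantee better than exponential in $d$, and of no lower bound on nets.

Several of our tools come from elsewhere. Grids of binomial size give approximation schemes for fixed-degree polynomials on a simplex [Bomze and de Klerk, 2002, de Klerk et al., 2006], and their error decays quadratically for each fixed polynomial [de Klerk et al., 2015]. Our nets are unions of such grids in logarithmic coordinates. Our objective is piecewise polynomial of degree growing with $d$, and we need constants that are uniform over instances. We round by systematic sampling [Madow, 1949]. Guessing a coarse solution in order to linearize an objective is familiar from Arora et al. [1999]. Our set of guesses is an explicit covering of the kind that underlies entropy bounds for diagonal operators [Carl, 1981], and we count it by the elementary form of the partition bound of Hardy and Ramanujan [1918]. The hardness proof uses the theorem of Motzkin and Straus [1965] and the short probabilistically checkable proofs of Dinur [2007].

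## 3 PRELIMINARIES

Throughout, $k\ge2$ is an integer, $p:=k-1$, and $0<\epsilon<1$. We write $|v|$ for the $\ell_1$ norm and $\mathbb N_0$ for the nonnegative integers. Inequalities and exponentials of vectors are componentwise. Set

$$q:=\begin{cases}1,&k=2,\\2,&k\ge3,\end{cases}\qquad s:=\epsilon^{-1/q}.$$

Kaya et al. work on $[0,D]^d$ with $D^p=p!$ and multiply the kernel by $(p!)^{-d}$. Dividing returns and generators by $D$ gives exactly (1). The law $P$ dominates $Q$ in the $k$th order if $\mathcal L\le0$ on $M$.

**Definition 3.1** (Inner problem). A generator $m\in M$ is *$\epsilon$-optimal* if $\mathcal L(m)\ge\phi-\epsilon$. The *empirical inner problem* asks for such a generator when $P$ and $Q$ are the empirical laws of two given batches of $N$ rational points.

**Definition 3.2** (Sufficient net). A set $\mathcal N\subseteq M$ is *$\epsilon$-sufficient* if it contains an $\epsilon$-optimal generator for every pair of laws $P,Q$ on $M$. We write $J_k(d,\epsilon)$ for the least size of such a set.

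*Remark* 3.3. The gap vanishes whenever some $m_i=0$, so $\phi\ge0$, with equality exactly when dominance holds. In particular, the condition $\phi\ge-\epsilon$ in Definition 3.3 of Kaya et al. holds automatically on this box. The informative quantity is the size of the violation. Our proofs do not use their convergence theorems.

For $m\in(0,1]^d$ we use the coordinates $b_i:=1/m_i-1\ge0$ and $t_i:=-\log m_i\ge0$. Define

$$W(b):=\prod_i(1+b_i),\qquad F_x(b):=\prod_i\big(1-x_i(1+b_i)\big)_+^p,\qquad \Phi(b):=\int F_x(b)\,(P-Q)(\mathrm dx),$$

and let $f(t):=\Phi(e^t-1)$. Then $|f|\le1$ and

$$\mathcal L(m)=W(b)^{-p}\,\Phi(b)=e^{-p|t|}f(t).\tag{2}$$

If $\phi>\epsilon$, it follows that every maximizer has positive coordinates and $|t|<\log(1/\epsilon)$.

## 4 OPTIMAL NETS

A sufficient net need not cover $M$. By (2), it can be coarse wherever $|t|$ is large, and a simplex of bounded $|t|$ contains far fewer grid points than a cube. Our first theorem shows that the resulting construction is optimal. Its proof is in Appendix C.

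**Theorem 4.1** (Optimal size of a net). *For each $k\ge2$ there is $c_k>0$ such that, for all $d\ge1$ and $0<\epsilon<1$,*

$$\binom{d+\lfloor c_ks\rfloor}{d}\ \le\ J_k(d,\epsilon)\ \le\ \binom{d+\lfloor20ks\rfloor}{d}.$$

*Moreover, suppose a random data-independent net contains an $\epsilon$-optimal generator with probability at least $1/2$ for each fixed pair $P,Q$. Then its expected size is at least half the lower bound.*

For fixed $k$ and small $\epsilon$, the two extreme regimes are as follows.

| | Fixed $d$ | $d\ge s^2$ |
|---|---|---|
| Grid of Kaya et al. | $\Theta(\epsilon^{-d})$ | $(d/\epsilon)^{\Theta(d)}$ |
| Optimal net, $k=2$ | $\Theta(\epsilon^{-d})$ | $d^{\Theta(1/\epsilon)}$ |
| Optimal net, $k\ge3$ | $\Theta(\epsilon^{-d/2})$ | $d^{\Theta(1/\sqrt\epsilon)}$ |

The rate changes between the second and third orders and never again. For $k=1$ no finite net is sufficient, even when $d=1$: take $P=\delta_x$ and $Q=\delta_{x'}$ with $x<x'$ and no net point in $[x,x']$.

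### 4.1 CONSEQUENCE FOR SOFT-ORDO

Soft-ORDO uses the surrogate $\tilde\phi:=\kappa\log\sum_{m\in\mathcal N}e^{\mathcal L(m)/\kappa}$. Tuning the temperature $\kappa$ does not avoid the lower bound.

**Corollary 4.2** (Size of the Soft-ORDO surrogate). *Let $\epsilon<1/2$. Let $J$ be the least size of a net for which some $\kappa>0$ gives $|\tilde\phi-\phi|\le\epsilon$ for all $P,Q$. Then $J_k(d,2\epsilon)\le J\le J_k(d,\epsilon)$.*

*Proof.* We have $0\le\tilde\phi-\max_{\mathcal N}\mathcal L\le\kappa\log\#\mathcal N$. An $\epsilon$-sufficient net with a small enough $\kappa$ therefore works. Conversely, the case $P=Q$ forces $\kappa\log\#\mathcal N\le\epsilon$. Hence $\max_{\mathcal N}\mathcal L\ge\tilde\phi-\epsilon\ge\phi-2\epsilon$ for all $P,Q$. □

## 5 PARTITION SEARCH

An algorithm that reads the data can do better than a fixed net. Define the average share of objective $i$ by

$$w_i:=\frac12\int\frac{x_i}{|x|}\,(P+Q)(\mathrm dx),$$

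where the integrand is $0$ at $x=0$. Since $\sum_iw_i\le1$, labeling the objectives by decreasing share gives $w_i\le1/i$.

For a *center* $\beta\ge0$ and a point $b\ge\beta$, define

$$\Psi_\beta(b):=\Phi(\beta)+\sum_{i=1}^d\Big[\Phi\big(\beta+(b_i-\beta_i)\mathbf e_i\big)-\Phi(\beta)-4w_i(b_i-\beta_i)^2\Big],\tag{3}$$

where $\mathbf e_i$ is the $i$th unit vector. Appendix D shows that $\Psi_\beta\le\Phi$. Since $\Psi_\beta$ is a sum of functions of one variable, dynamic programming maximizes $W^{-p}\Psi_\beta$ over a geometric grid. Algorithm 1 does so for a family of centers, one of which makes the lower bound nearly exact at the optimum.

---

**Algorithm 1** Partition Search

**Require:** Two batches of returns, order $k\ge2$, accuracy $\epsilon$.

1. Set $n:=\lceil64/(p^2\epsilon)\rceil$ and $R:=\lceil8k/\epsilon\rceil$. Label the objectives by decreasing $w_i$.
2. Let $\Gamma:=\{(1+1/R)^j-1:\ j\in\mathbb N_0,\ (1+1/R)^j\le R\}$ and $\mathcal B:=\{b\in\Gamma^d:W(b)\le R\}$. The set $\mathcal B$ is not enumerated.
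3. For each $\lambda\in\{1,\dots,pR\}$ and each $z\in\mathbb N_0^d$ with $\sum_i iz_i\le n$, form the center $\beta_i:=\lambda iz_i/(pn)$. Also form every center obtained from it by replacing one coordinate of index at most $R^2$ with an element of $\Gamma$.
4. For each center $\beta$, maximize $W(b)^{-p}\Psi_\beta(b)$ over $\{b\in\mathcal B:b\ge\beta\}$, if this set is nonempty.
5. If the best value is positive, **return** the generator $m_i=1/(1+b_i)$ that attains it. Otherwise **return** $m=0$.

---

**Theorem 5.1** (Guarantee of Partition Search). *For all $k\ge2$, $d\ge1$ and $0<\epsilon<1$, Algorithm 1 solves the empirical inner problem. It can be implemented with at most*

$$Nd\,(k/\epsilon)^{O(1)}\Big(1+\frac{8}{(k-1)d\sqrt\epsilon}\Big)^{5d}\ \le\ Nd\,(k/\epsilon)^{O(1)}\exp\Big(\frac{40}{(k-1)\sqrt\epsilon}\Big)$$

*arithmetic operations and comparisons. The implied constants are absolute. All numbers are rationals of length polynomial in $k$, $1/\epsilon$ and the input length.*

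## 6 LIMITS ON ANY INNER SOLVER

Our computational lower bound uses the following hypothesis of Stearns and Hunt [1990]. It is weaker than the Exponential Time Hypothesis, whose recent refutation is discussed by MIT Hardness Group et al. [2026].

**Assumption 6.1** (Satisfiability Hypothesis). For no $\gamma>0$ does a deterministic algorithm decide 3-SAT in time $2^{O(S^{1-\gamma})}$, where $S$ is the number of variables plus clauses.

**Theorem 6.2** (Optimality of the square root). *Fix $k\ge2$ and $\gamma>0$. Under Assumption 6.1, no deterministic algorithm solves the empirical inner problem, with $d$ part of the input, in time $2^{O(\epsilon^{-1/2+\gamma})}$ times a polynomial in $1/\epsilon$ and the input length.*

Appendix E encodes a sparse graph on $n$ vertices by two batches with $n$ objectives. If the graph has no large independent set, dominance holds exactly. If it has one, the violation is at least of order $n^{-2}$. Because the first case has $\phi=0$, the reduction also excludes any multiplicative approximation in polynomial time unless $\mathrm P=\mathrm{NP}$.

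## 7 CONCLUSION

For every fixed order $k\ge2$, the worst-orthant search at a fixed additive accuracy needs only polynomially many net points and linearly many operations in the number of objectives. The cost lies in the accuracy. We determined the degree of the optimal net up to a constant factor and, under the Satisfiability Hypothesis, the power of $1/\epsilon$ in the exponent of the running time.

These are worst-case results about the value of the inner maximum. They do not bound the distance to a maximizer, and we have not tuned the constants or tested the algorithm. The best polynomial running time for a fixed small number of objectives remains open.

## A NOTATION GUIDE

| Symbol | Meaning |
|---|---|
| $d,\ N,\ k,\ p$ | Number of objectives, batch size, order, and $k-1$. |
| $q,\ s$ | $q=1$ for $k=2$ and $q=2$ otherwise; $s=\epsilon^{-1/q}$. |
| $m,\ b,\ t$ | A generator in three coordinate systems: $m_i=1/(1+b_i)=e^{-t_i}$. |
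| $\mathcal L,\ \phi$ | Dominance gap and its maximum. |
| $\Phi,\ f$ | The gap divided by $\prod_im_i^p$, as a function of $b$ and of $t$. |
| $W$ | $\prod_i(1+b_i)$. |
| $w_i,\ \Psi_\beta$ | Share of objective $i$, and the separable lower bound (3). |

## B ANALYSIS OF THE DOMINANCE GAP

We begin with derivative bounds that do not involve $d$.

**Lemma B.1** (Smoothness in logarithmic coordinates). *For all $t,v\in\mathbb R^d$, we have $|f(t+v)-f(t)|\le2\|v\|_\infty$. If $k\ge3$, then $f$ is differentiable and*

$$|f(t+v)-f(t)-\langle\nabla f(t),v\rangle|\le2\|v\|_\infty^2.$$

*Proof.* Fix $x$. Let $g_i(t_i):=(1-x_ie^{t_i})_+^p$ and $g(t):=\prod_ig_i(t_i)$. Along any segment, $g$ is continuous and smooth outside finitely many points. If $p\ge2$, it is continuously differentiable.

Put $y_i:=\min\{1,x_ie^{t_i}\}$. Let $Z_i\sim\mathrm{Bin}(p,y_i)$ be independent and let $Z:=\sum_iZ_i$. Where $y_i<1$, differentiation gives

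$$g_i=\mathbb P(Z_i=0),\qquad g_i'=-\mathbb P(Z_i=1),\qquad g_i''=-\mathbb P(Z_i=1)+2\,\mathbb P(Z_i=2).$$

Along a piece of the segment where some $y_i=1$, the function $g$ vanishes. On the other pieces, the product rule gives

$$|\partial_vg|\le\|v\|_\infty\,\mathbb P(Z=1)\le\|v\|_\infty,$$

$$|\partial_v^2g|\le\|v\|_\infty^2\big(\mathbb P(Z=1)+2\,\mathbb P(Z=2)\big)\le2\|v\|_\infty^2.$$

Thus the increment of $g$ is at most $\|v\|_\infty$ in absolute value. For $p\ge2$, its first-order Taylor remainder is at most $\|v\|_\infty^2$. Integrate these bounds against $P-Q$, which has total variation at most $2$. The gradients of $g$ are bounded, so we may differentiate under the integral. □

The factor $e^{-p|t|}$ in (2) is sensitive to the sum of the coordinates. We therefore round them jointly.

**Lemma B.2** (Rounding). *Let $t\ge0$ and $0<\eta\le1/(k+2)$. There is $j\in\mathbb N_0^d$ with $|j|\le\lceil|t|/\eta\rceil$ and*

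$$\mathcal L(e^{-\eta j})\ge\mathcal L(e^{-t})-e^{-p|t|}\big((k+2)\eta\big)^q.$$

*Proof.* Let $U$ be uniform on $[0,1)$, let $T_i:=t_1+\dots+t_i$ with $T_0=0$, and set

$$j_i:=\lfloor T_i/\eta+U\rfloor-\lfloor T_{i-1}/\eta+U\rfloor.$$

Then $j\in\mathbb N_0^d$ and $|j|=\lfloor|t|/\eta+U\rfloor\le\lceil|t|/\eta\rceil$. The error $v:=\eta j-t$ satisfies $\mathbb Ev=0$, $\|v\|_\infty\le\eta$ and $|\sum_iv_i|\le\eta$.

Let $y:=p\sum_iv_i$, so $|y|\le p\eta\le1$. Then $|e^{-y}-1|\le2p\eta$ and $|e^{-y}-1+y|\le p^2\eta^2$. By (2),

$$X:=e^{p|t|}\big(\mathcal L(e^{-\eta j})-\mathcal L(e^{-t})\big)=e^{-y}f(t+v)-f(t).$$

If $k=2$, Lemma B.1 gives $|X|\le|e^{-y}-1|+2\eta\le4\eta$. If $k\ge3$, write

$$X=(e^{-y}-1)f(t)+\big(f(t+v)-f(t)\big)+(e^{-y}-1)\big(f(t+v)-f(t)\big).$$

The linear parts of the first two terms have mean zero. Hence $|\mathbb EX|\le(p^2+2+4p)\eta^2\le(k+2)^2\eta^2$. In both cases some value of $U$ gives the claim. □

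For the lower bounds we need to build instances with a prescribed $\Phi$. Say that a function of $b\ge0$ has *cost* at most $C$ if it equals $\int F_x(b)\,\sigma(\mathrm dx)$ for a signed measure $\sigma$ on the unit cube with total variation at most $C$.

The constant $1$ has cost at most $1$, by taking $x=0$. Adding unused variables does not raise the cost, by taking $x_i=0$ in them. Cost bounds add under sums. They multiply under products of functions of different variables, by taking product measures. In one variable we will use

$$\frac1{1+b}=k\int_0^1F_x(b)\,\mathrm dx,\qquad(1-cb)_+^p=(1+c)^p\,F_{c/(1+c)}(b)\quad(c\ge0).\tag{4}$$

These two functions have cost at most $k$ and $(1+c)^p$, respectively.

**Lemma B.3** (Realization). *A function of cost at most $1$ equals $\Phi$ for some laws $P,Q$ on $M$. If its measure $\sigma$ has finite support and masses in $\frac1N\mathbb Z$, then $P$ and $Q$ can be taken to be empirical laws of $N$ points.*

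*Proof.* Complete the positive and negative parts of $\sigma$ to probability measures by adding mass at $x=(1,\dots,1)$. At that point $F_x(b)=0$ for all $b\ge0$. □

## C ANALYSIS OF OPTIMAL NETS

### C.1 THE UPPER BOUND

For each integer $0\le\ell\le\log(1/\epsilon)$, set

$$\eta_\ell:=\frac{(\epsilon e^\ell)^{1/q}}{k+2},\qquad n_\ell:=\Big\lceil\frac{\ell+1}{\eta_\ell}\Big\rceil.$$

Let $\mathcal N$ consist of $0$ and all points $e^{-\eta_\ell j}$ with $j\in\mathbb N_0^d$ and $|j|\le n_\ell$.

If $\phi\le\epsilon$, then $0$ is $\epsilon$-optimal. Otherwise take a maximizer $e^{-t}$ and let $\ell:=\lfloor|t|\rfloor\le\log(1/\epsilon)$. Lemma B.2 with step $\eta_\ell$ gives a point of $\mathcal N$ with loss at most $e^{-p|t|}\epsilon e^\ell\le\epsilon$. So $\mathcal N$ is $\epsilon$-sufficient.

Since $1/\eta_\ell\ge4$,

$$n_*:=\sum_\ell(n_\ell+1)\le\frac32(k+2)\,s\sum_{\ell\ge0}(\ell+1)e^{-\ell/2}\le10(k+2)s\le20ks.$$

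Translate the $\ell$th index set by $\sum_{\ell'<\ell}(n_{\ell'}+1)$ in the first coordinate. The translates have disjoint ranges of $\ell_1$ norms, all below $n_*$. Together with one more point for $0$, they fit in $\{j\in\mathbb N_0^d:|j|\le n_*\}$. Hence $\#\mathcal N\le\binom{d+n_*}{d}$. □

### C.2 THE LOWER BOUND

We place a peak at each point of a simplex grid and show that one generator can be near few peaks. Set

$$a_k:=\frac{e^{-p}}{4kp},\qquad c_k:=\frac{a_k}{2048},\qquad n:=2\lfloor c_ks\rfloor,\qquad r:=\min\{d,n\}.$$

If $n=0$, the lower bound only says that a successful net is nonempty. Assume $n\ge2$. Then

$$\epsilon r\le\epsilon n^q\le2c_k=a_k/1024.\tag{5}$$

**The instances.** Define

$$\psi(u):=\begin{cases}-2(1-e^{u})_+,&k=2,\\1-e^{-u},&k\ge3.\end{cases}$$

Then $\psi(0)=0$ and

$$\psi(u)\le u-\tfrac14\min\{|u|,1\}^q\qquad(u\ge-1).\tag{6}$$

For $k=2$, this is immediate when $u\ge0$. When $-1\le u\le0$, concavity gives $2(1-e^u)\ge2(1-e^{-1})|u|\ge\frac54|u|$. For $k\ge3$, the function $e^{-u}-1+u$ is at least $u^2/3$ on $[-1,1]$ and is increasing for $u\ge1$.

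Let $\mathcal Z:=\{z\in\mathbb N_0^d:|z|\le n\}$. Each $z\in\mathcal Z$ has at most $r$ nonzero coordinates. Put

$$f_z(t):=\frac1{4kr}\Big(\frac1p+\sum_{i:\,z_i>0}\psi(t_i-z_i/n)\Big).$$

As a function of $b$, each summand has cost at most $1+ek$. Indeed, for $k=2$ it equals $-2F_x(b_i)$ with $x=e^{-z_i/n}$. For $k\ge3$ it equals $1-e^{z_i/n}/(1+b_i)$, and (4) applies. The total cost is at most $(2+ek)/(4k)\le1$. By Lemma B.3, some pair of laws has gap $\mathcal L_z(e^{-t})=e^{-p|t|}f_z(t)$.

**The peaks.** At $t=z/n$ the gap equals

$$V_z:=\frac{e^{-p|z|/n}}{4kpr}\ge\frac{a_k}{r}.$$

For any $t\ge0$, let

$$u:=t-z/n,\qquad \bar u:=\sum_iu_i,\qquad E_z(t):=\tfrac14\sum_i\min\{|u_i|,1\}^q.$$

Every $u_i$ is at least $-1$. If $z_i=0$, then $u_i\ge0$ and the right side of (6) is nonnegative. Summing (6) and using $1+y\le e^y$ therefore gives

$$\mathcal L_z(e^{-t})\le V_z\,e^{-p\bar u}\big(1+p\bar u-pE_z(t)\big)\le V_z\,e^{-pE_z(t)}.$$

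Suppose $m$ is $\epsilon$-optimal for $\mathcal L_z$. By (5), $\epsilon/V_z\le1/2$. So $\mathcal L_z(m)>0$, and $m=e^{-t}$ for a finite $t$. Moreover,

$$E_z(t)\le-\log(1-\epsilon/V_z)\le2\epsilon r/a_k.$$

Suppose $m$ is also $\epsilon$-optimal for $\mathcal L_{z'}$, and let $u':=t-z'/n$. Since $|z_i-z_i'|/n\le1$, the triangle inequality gives

$$|z_i-z_i'|/n\le\min\{|u_i|,1\}+\min\{|u_i'|,1\}.$$

The differences $z_i-z_i'$ are integers. Using (5), we obtain

$$|z-z'|\le\sum_i|z_i-z_i'|^q\le8n^q\big(E_z(t)+E_{z'}(t)\big)\le\frac{32\,\epsilon n^qr}{a_k}\le\frac r{32}.$$

**The count.** Split an integer vector into its positive and negative parts. This shows that the number of vectors in $\mathbb Z^d$ of norm at most $\rho>0$ is at most

$$\binom{2d+\lfloor\rho\rfloor}{\lfloor\rho\rfloor}\le\big(e(1+2d/\rho)\big)^\rho.$$

Here we used that $\rho\mapsto(1+c/\rho)^\rho$ is increasing for $c>0$. Take $\rho=r/32$. Since $d/r\ge1$, we have $e(1+64d/r)\le2^8(1+d/r)\le(1+d/r)^9$. So one generator is $\epsilon$-optimal for at most

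$$(1+d/r)^{9r/32}\le(1+d/n)^{n/2}$$

of the instances. The number of instances is

$$\#\mathcal Z=\binom{d+n}{d}=\binom{d+n/2}{d}\prod_{j=n/2+1}^{n}\Big(1+\frac dj\Big)\ge\binom{d+n/2}{d}(1+d/n)^{n/2}.$$

Dividing proves the lower bound. A random net as in the theorem succeeds on at least $\#\mathcal Z/2$ instances in expectation, and the same division bounds its expected size. This completes the proof of Theorem 4.1. □

## D ANALYSIS OF PARTITION SEARCH

The first lemma bounds the interaction between coordinates. It uses no second derivative in a single coordinate, so it also covers the kinks that occur when $k=2$.

**Lemma D.1** (Separable lower bound). *For $0\le\beta\le b$ and $\rho:=b-\beta$,*

$$\Phi(b)-8\sum_iw_i\rho_i^2\le\Psi_\beta(b)\le\Phi(b).$$

*Proof.* Fix $x$. Let $A_i$ and $A_i-D_i$ be the $i$th factors of $F_x(\beta)$ and $F_x(b)$. Then $0\le D_i\le A_i\le e^{-px_i}$. Bounding the slope of the $i$th factor gives

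$$D_i\le px_i\,e^{-(p-1)x_i}\rho_i\le e\cdot px_i\,e^{-px_i}\rho_i.$$

Let $g(y):=\prod_i(A_i-yD_i)$ for $0\le y\le1$. Then

$$r_x:=F_x(b)-F_x(\beta)-\sum_i\big[F_x(\beta+\rho_i\mathbf e_i)-F_x(\beta)\big]=g(1)-g(0)-g'(0).$$

We have $r_0=0$. For $x\ne0$, Taylor's formula gives

$$0\le r_x\le\sum_{i<j}D_iD_j\prod_{l\ne i,j}A_l\le\frac{e^2p^2}{2}e^{-p|x|}\Big(\sum_ix_i\rho_i\Big)^2.$$

By Cauchy–Schwarz and the bound $y^2e^{-y}\le4e^{-2}$ for $y\ge0$,

$$r_x\le\frac{e^2}{2}(p|x|)^2e^{-p|x|}\sum_i\frac{x_i}{|x|}\rho_i^2\le2\sum_i\frac{x_i}{|x|}\rho_i^2.$$

Thus $|\int r_x\,(P-Q)(\mathrm dx)|\le4\sum_iw_i\rho_i^2$. By (3), the difference $\Phi(b)-\Psi_\beta(b)$ is this integral plus $4\sum_iw_i\rho_i^2$. □

In the rest of this appendix, $n$, $R$, $\Gamma$ and $\mathcal B$ are as in Algorithm 1.

**Lemma D.2** (Covering by partitions). *For every $b\in\mathcal B$, Algorithm 1 forms a center $\beta\le b$ with*

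$$8\,W(b)^{-p}\sum_iw_i(b_i-\beta_i)^2\le\tfrac34\epsilon.$$

*Proof.* Write $W=W(b)$. Let $b_{i_0}$ be a largest coordinate, and set $B:=|b|-b_{i_0}$ and $\lambda:=\max\{1,\lceil pB\rceil\}$. Since $B\le W\le R$, we have $\lambda\le pR$. Set $z_{i_0}:=0$ and

$$z_i:=\Big\lfloor\frac{pn\,b_i}{\lambda i}\Big\rfloor,\qquad\beta_i:=\frac{\lambda iz_i}{pn}\qquad(i\ne i_0).$$

Then $\sum_iiz_i\le pnB/\lambda\le n$. For $i\ne i_0$, the difference $b_i-\beta_i$ is nonnegative and at most $\min\{b_i,\lambda i/(pn)\}$. Since $w_i\le1/i$,

$$\sum_{i\ne i_0}w_i(b_i-\beta_i)^2\le\sum_{i\ne i_0}\frac1i\cdot\frac{\lambda i}{pn}\cdot b_i=\frac{\lambda B}{pn}\le\frac{pB(pB+1)}{p^2n}.$$

List each $b_i$ exactly $p$ times, and let $E_1,E_2$ be the first two elementary symmetric functions of this list. Then $E_1\ge pB$ and $2E_2\ge E_1(E_1-b_{i_0})\ge(pB)^2$. Hence

$$W^p\ge E_1+E_2\ge pB(pB+1)/2.$$

The coordinates other than $i_0$ therefore contribute at most $16/(p^2n)\le\epsilon/4$ to the left side of the claim.

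If $i_0\le R^2$, take $\beta_{i_0}:=b_{i_0}\in\Gamma$, which contributes nothing. Otherwise take $\beta_{i_0}:=0$. In that case $w_{i_0}b_{i_0}^2\le W^2/R^2\le W^p/R$, and the contribution is at most $8/R\le\epsilon/2$. □

**Lemma D.3** (Number of partitions). *The number of $z\in\mathbb N_0^d$ with $\sum_iiz_i\le n$ is at most $(1+\sqrt n/d)^{5d}$.*

*Proof.* For every $\theta>0$, the number is at most $e^{\theta n}\prod_{i=1}^d(1-e^{-\theta i})^{-1}$.

Suppose $d\ge\sqrt n$. The logarithm of the product is at most

$$\sum_{j\ge1}\frac1{j(e^{\theta j}-1)}\le\frac{\pi^2}{6\theta}.$$

Taking $\theta=1/\sqrt n$ bounds the number by $e^{(1+\pi^2/6)\sqrt n}\le2^{4\sqrt n}\le(1+\sqrt n/d)^{4d}$.

Suppose $d<\sqrt n$. Take $\theta=d/n$ and use $(1-e^{-y})^{-1}\le1+1/y$. The number is at most

$$e^d\prod_{i=1}^d\frac{d+n/d}{i}\le e^{2d}(1+n/d^2)^d\le(1+\sqrt n/d)^{5d},$$

because $d!\ge(d/e)^d$ and $e^2<8\le(1+\sqrt n/d)^3$. □

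*Proof of Theorem 5.1.* By Lemma D.1, the gap at the output is at least $0$ and at least every value found in step 4. This proves correctness when $\phi\le\epsilon$.

Suppose $\phi>\epsilon$. Apply Lemma B.2 to a maximizer $e^{-t}$ with $\eta=\log(1+1/R)\le1/R$. The loss is at most $(k+2)/R\le\epsilon/4$. The rounded point $b$ satisfies $W(b)\le e^{|t|+\eta}\le2/\epsilon\le R$, so $b\in\mathcal B$. Lemmas D.1 and D.2 now give a center $\beta\le b$ with $W(b)^{-p}\Psi_\beta(b)\ge\phi-\epsilon$.

We turn to the running time. The shares take $O(Nd)$ operations. Since $n\le R^2$, every center vanishes beyond coordinate $R^2$. It is therefore enough to select and order the largest $\min\{d,R^2\}$ shares, which takes $O(dR^2)$ comparisons.

Write the points of $\mathcal B$ as $b_i=(1+1/R)^{j_i}-1$. Bernoulli's inequality gives $|j|<R^2$ and $\#\Gamma\le R^2$. Fix a center. For each sample, prefix and suffix products give all $d$ products that omit one factor. All the one-variable terms in (3) can then be tabulated in $O(NdkR^2)$ operations.

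Next, process the coordinates in order. For each partial sum $j_1+\dots+j_i$, keep the largest partial sum of terms in (3), allowing only values $b_i\ge\beta_i$. This takes $O(dR^4)$ operations. The positive factor $W^{-p}$ and the constraint $W\le R$ depend only on $|j|$, so the last row of the table solves step 4.

By Lemma D.3, there are at most $pR(1+R^4)(1+\sqrt n/d)^{5d}$ centers. Since $\sqrt n\le1+8/(p\sqrt\epsilon)$,

$$(1+\sqrt n/d)^{5d}\le e^5\Big(1+\frac8{pd\sqrt\epsilon}\Big)^{5d}.$$

This gives the stated count. The shares, grid values and centers are rationals of polynomial length. Every other number is a sum of polynomially many products of polynomially many rationals of polynomial length, which gives the bound on lengths. □

## E ANALYSIS OF THE REDUCTION

Write $\alpha$ for the independence number of a graph. We use two published results.

**Theorem E.1** (Motzkin and Straus [1965]). *For a graph with edge set $\mathcal E$ and any $v\ge0$ indexed by its vertices,*

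$$\sum_iv_i^2+2\sum_{\{i,j\}\in\mathcal E}v_iv_j\ge|v|^2/\alpha.$$

**Theorem E.2** (Dinur [2007], building on Ben-Sasson and Sudan [2008], with the occurrence reduction of Papadimitriou and Yannakakis [1991]). *There are a rational $\delta\in(0,1/2]$ and a polynomial-time map with the following properties. It sends a 3-CNF formula of size $S$ to one with at most $S(\log S)^{O(1)}$ clauses, in which each variable occurs a bounded number of times. If the input is satisfiable, so is the output. Otherwise no assignment satisfies more than a $1-\delta$ fraction of the output clauses.*

Repeat literals so that every output clause has exactly three. Form the usual graph, with one vertex per literal occurrence and with edges inside clauses and between contradictory occurrences. It has $n\le S(\log S)^{O(1)}$ vertices, where $3$ divides $n$, and at most $\Delta n$ edges for an absolute integer $\Delta$. Its independence number is the largest number of clauses that can be satisfied together. Hence

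$$\alpha=n/3\quad\text{(satisfiable case)},\qquad\alpha\le a:=(1-\delta)n/3\quad\text{(unsatisfiable case)}.$$

By taking disjoint copies, we may assume that $n$ exceeds any given constant.

**Proposition E.3** (Encoding a graph). *There is an absolute integer $C$ with the following property. For each fixed $k\ge2$, such a graph can be mapped in polynomial time to two batches of equal size in $[0,1]^n$ so that $\phi=0$ if $\alpha\le a$, and $\phi\ge2/(Cpn)^2$ if $\alpha=n/3$.*

*Proof.* We construct a function $\Phi_0(b)$, divide it by a bound on its cost, and apply Lemma B.3. When $\alpha=n/3$, let $I$ be an independent set of that size.

**Case $k=2$.** Let $y_i:=\min\{nb_i,1\}=1-(1-nb_i)_+$ and

$$\Phi_0(b):=\sum_iy_i-\sum_{\{i,j\}\in\mathcal E}y_iy_j-a.$$

By (4), each $y_i$ has cost at most $n+2\le3n$. So $\Phi_0$ has cost at most $(9\Delta+4)n^3$.

The expression is multilinear in $y\in[0,1]^n$, so it is maximized at the indicator of a vertex set. Deleting one endpoint of each edge inside a set leaves an independent set. Hence the size of a set minus its number of edges is at most $\alpha$, and $\Phi_0\le\alpha-a$. If $\alpha\le a$, then $\phi=0$.

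If $\alpha=n/3$, take $b_i=1/n$ on $I$ and $b_i=0$ elsewhere. Then $\Phi_0=\delta n/3$ and $W\le e^{1/3}$. After division by the cost bound,

$$\phi\ge\frac{\delta e^{-1/3}}{3(9\Delta+4)\,n^2}.$$

**Case $k\ge3$.** Here $p\ge2$. Define the functions of one variable

$$v(b):=1-(1-b/p)_+^p,\qquad g(b):=\frac p{p-1}\Big(1-2(1-b/p)_+^p+(1-2b/p)_+^p\Big).$$

By (4), their costs are at most $1+e<4$ and $2(1+e)^2<28$.

We claim that $g\ge v^2$ on $[0,\infty)$. With $y:=b/p$,

$$v^2-\frac{p-1}{p}\,g=(1-y)_+^{2p}-(1-2y)_+^p.$$

The right side vanishes for $y\ge1$. For $y<1$ we have $0\le(1-y)^2-(1-2y)_+\le y^2$. The mean value theorem then bounds the right side by $py^2(1-y)^{2p-2}$. This is at most $v^2/p$, because $v\ge py(1-y)^{p-1}$. The claim follows.

Now set

$$\Phi_0(b):=\frac1a\sum_{i\ne j}v(b_i)v(b_j)-2\sum_{\{i,j\}\in\mathcal E}v(b_i)v(b_j)-\sum_ig(b_i),$$

where the first sum is over ordered pairs. Since $a\ge n/6$, the cost is at most

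$$16(6n+2\Delta n)+28n=(124+32\Delta)n.$$

The claim and Theorem E.1 give

$$\Phi_0(b)\le\Big(\sum_iv(b_i)\Big)^2\Big(\frac1a-\frac1\alpha\Big).$$

So $\phi=0$ if $\alpha\le a$.

If $\alpha=n/3$, take $b_i=\xi:=1/(pn)$ on $I$ and $b_i=0$ elsewhere. Then $W^p\le e^{1/3}$ and $v(0)=g(0)=0$. Also $v(\xi)\ge1-e^{-\xi}\ge\xi(1-1/n)$. The second derivative of $(1-y)^p$ is at most $p(p-1)$ on $[0,1]$, and bounding its second difference gives $g(\xi)\le\xi^2$. Therefore

$$\Phi_0(b)\ge\frac{n\xi^2}{3}\Big[\frac{(n/3-1)(1-1/n)^2}{a}-1\Big].$$

The bracket does not depend on $p$ and tends to $\delta/(1-\delta)$, so it is at least $\delta$ for large $n$. After division by the cost bound,

$$\phi\ge\frac{\delta e^{-1/3}}{3(124+32\Delta)\,p^2n^2}.$$

**The batches.** Both constructions use only constants and the second identity in (4). Their measures therefore have $O(n^2)$ atoms, at explicit rational points. For fixed $k$ and $\delta$, the masses representing $\Phi_0$ have a common denominator of size $O(n)$. We divide by an integer of size $O(n^3)$. Lemma B.3 then gives batches of size $N=O(n^4)$. □

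*Proof of Theorem 6.2.* We may assume $\gamma<1/2$. Given a formula of size $S$, build the graph and the batches of Proposition E.3. Run the supposed algorithm with $\epsilon:=(Cpn)^{-2}$, and evaluate $\mathcal L$ at its output.

The value is at least $\epsilon$ if the formula is satisfiable and at most $0$ otherwise. Since $n\le S(\log S)^{O(1)}$, the total time is

$$2^{O(n^{1-2\gamma})}\,S^{O(1)}=2^{O(S^{1-\gamma})}.$$

This contradicts Assumption 6.1. □
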